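\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Al'brekht's Method for Quasilinear Wave Equations\\ in One Space Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Al'brekht's method expands the optimal cost and feedback of a nonlinear regulator in power series. For a quasilinear hyperbolic system every step of the recursion uses up a derivative, and the closed loop has no smoothing to restore it. We prove that the method is nevertheless valid for strictly hyperbolic systems of two balance laws on a circle with nonzero wave speeds, distributed control, a strongly convex running cost and a stabilizable linearization. This class contains the quasilinear wave equation. For small $H^2$ states the optimal trajectory is unique among weak solutions and has no shocks. The optimal cost and feedback are $C^\infty$, and for analytic coefficients Al'brekht's series converges to them. We also obtain convergent series for a class of boundary controlled conservation laws, at small Lipschitz states that satisfy the closed loop boundary conditions. The restriction to two equations is sharp. For fully actuated systems of three or more conservation laws with a diagonal quadratic cost, under an explicit generic condition on the flux, the series diverges at Baire generic $C^\infty$ states, however small.
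\end{abstract}

\section{INTRODUCTION}

Strings, columns of gas and open channels obey quasilinear hyperbolic equations, and one would like to bring them to equilibrium at least cost. With distributed control and periodic boundary conditions the plant is
\begin{equation}\label{dyn}
z_t+f(z)_x=g(x,z)+G(x)u,\qquad z(x,0)=z^0(x),
\end{equation}
where $z\in\R^n$ and $x\in\T=\R/2\pi\mathbb Z$. The criterion is
\begin{equation}\label{cost}
J(z,u)=\int_0^\infty\!\!\int_\T l(x,z)+\tfrac12|u|^2\ dx\,dt .
\end{equation}
The wave equation $\phi_{tt}=\sigma(\phi_x)_x+b(x)u$ has this form with $n=2$ and $z=(\phi_x,\phi_t)$.

Let $\ip{\cdot}{\cdot}$ and $\nabla$ be the $L^2$ inner product and gradient, with $dx$ normalized to total mass one, and let $\|\cdot\|_s$ be the $H^s$ norm. Formally the optimal cost $\pi$ and the optimal feedback $\kappa$ obey the Hamilton-Jacobi-Bellman (HJB) equations
\begin{equation}\label{HJB}
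0=\ip{\nabla\pi(z)}{-f(z)_x+g(x,z)}+\int_\T l(x,z)\,dx-\tfrac12\|G^T\nabla\pi(z)\|_0^2,
\qquad \kappa(z)=-G^T\nabla\pi(z).
\end{equation}

In finite dimensions Al'brekht \cite{Al61} solved such equations by a power series. A Linear Quadratic Regulator (LQR) supplies the first term, and every later term solves a linear equation. Under the usual LQR conditions the result is the Taylor series of the optimal cost, and it converges if the problem is analytic \cite{Al61}, \cite{Lu69}. Krener \cite{Kr20} carried the recursion over to reaction-diffusion equations, and he named boundary control and nonlinear wave equations as problems to be treated next.

There are good reasons to expect the method to fail for (\ref{dyn}). The nonlinearity contains a derivative, so each step of the recursion multiplies the Fourier coefficients by a frequency. Each step also divides them by a sum of closed loop poles. In a diffusion those sums go to $-\infty$, but for waves infinitely many of them stay bounded. Nor can one differentiate the flow, for even the solution map of Burgers' equation is not H\"older continuous in $H^s$ \cite{Ka75a}. Finally, arbitrarily small states can develop shocks \cite{La64}. Shocks dissipate energy, so an optimal controller might want to create them.

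We show that for $n=2$, under assumptions (A1)--(A3) below, the whole finite dimensional theory survives near the origin of $H^2$. The optimal trajectory has no shocks, $\pi$ and $\kappa$ are $C^\infty$, and for analytic coefficients their series converge (Theorem \ref{main}). The truncated feedbacks stabilize the plant, and in the analytic case their costs converge geometrically to the optimum on a fixed ball (Theorem \ref{poly}). The reason is that the state and the costate travel along the same two families of characteristics. Two families of curves in a plane can be straightened simultaneously without moving the initial line, and $\pi$ and $\kappa$ can be read off without undoing this change of variables. Three families cannot in general be straightened, and for $n\ge3$ the series can indeed diverge (Theorem \ref{div}).

Section 2 completes the square and sets up the recursion. Section 3 proves Theorems \ref{main} and \ref{poly}. Section 4 treats two conservation laws controlled through a boundary flux, for compatible initial states (Theorem \ref{bdry}). Section 5 proves divergence, and Section 6 applies the results to a nonlinear string.

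The closest earlier work concerns parabolic and bilinear systems. Breiten, Kunisch and Pfeiffer justified Taylor expansions of the optimal cost for bilinear problems and for the Navier-Stokes equations \cite{BKPa}, \cite{BKPb}. Kunisch and Priyasad proved its differentiability for semilinear parabolic equations \cite{KP21}, and Krener extended his recursion to a boundary controlled diffusion \cite{Kr20b}. For quasilinear hyperbolic systems much is known about stabilization without optimality \cite{GL84}, \cite{BC16}, \cite{Ya26}, and about sensitivities and necessary conditions on a finite horizon \cite{BM95}, \cite{Ul02}. Krstic \cite{Ks26} has feedback linearized hyperbolic equations with Volterra nonlinearities. We know of no earlier theorem on the smoothness of the infinite horizon optimal cost, or on the convergence of its series, for a quasilinear hyperbolic system.

Our tools have classical sources. Characteristic coordinates go back to Lewy, see \cite{CH62} and, for a modern use, \cite{BZ06}. That a change of independent variables can restore smooth dependence on the data is familiar from \cite{EM70}. Lemma \ref{square} combines Mangasarian's sufficiency argument \cite{Ma66} with the relative entropy computation of Dafermos \cite{Da79}. The resonance used in Section 5 is that of Majda and Rosales \cite{MR84}.

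\section{Completing the Square}

We make three assumptions.

\begin{itemize}
\item[(A1)] The functions $f,g,G,l$ are $C^\infty$ for $x\in\T$ and $z$ in an open convex set $\mathcal O\ni0$, and $f,g,l,l_z$ vanish at $z=0$. On $\T\times\mathcal O$ the derivatives $f''$ and $g_{zz}$ are bounded, and $l_{zz}\ge\theta I$ for some $\theta>0$.
\item[(A2)] The eigenvalues $c_1,\dots,c_n$ of $A=f'(0)$ are real, distinct and nonzero.
\end{itemize}

Some means of the state may be conserved whatever the control, as is the mean of $\phi_x$ for the wave equation. Let $V$ be the space of vectors $v\in\R^n$ with $v^Tg\equiv0$ and $v^TG\equiv0$, regarded as constant functions. Let $H$ be its orthogonal complement in $L^2(\T;\R^n)$, let $\Pi$ be the orthogonal projection onto $H$, and put $X^s=H\cap H^s$. Define
\[
F=-A\partial_x+g_z(x,0),\qquad F^\dagger=A^T\partial_x+g_z(x,0)^T,\qquad Q=l_{zz}(x,0).
\]
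Both $F$ and $G$ map into $H$, while $F^\dagger$ and $G^T$ vanish on $V$. On $H$ the operator $F$ generates a group. Its adjoint is $F^*=\Pi F^\dagger$, and both have domain $X^1$ because $A$ is invertible.

\begin{itemize}
\item[(A3)] The pair $(F,G)$ is exponentially stabilizable on $H$.
\end{itemize}

A pair $(z,u)$ is \emph{admissible} from $z^0$ if both functions are square integrable on $\T\times(0,\infty)$, $z$ takes values in $\mathcal O$, and
\begin{equation}\label{weak}
0=\ip{z^0}{\psi(\cdot,0)}+\iint z\cdot\psi_t+f(z)\cdot\psi_x+(g+Gu)\cdot\psi\ dx\,dt
\end{equation}
for every Lipschitz $\psi$ of bounded support. Shocks are allowed and no entropy condition is imposed. The optimal cost $\pi(z^0)$ is the infimum of $J$ over these pairs.

An \emph{extremal of size $\delta$} is a Lipschitz solution of
\begin{equation}\label{ham}
z_t+f(z)_x=g-GG^Tp,\qquad -p_t-f'(z)^Tp_x=g_z^Tp+l_z
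\end{equation}
such that $z$, $p$ and their first derivatives are bounded by $\delta e^{-\gamma t}$. Here $\gamma>0$ is a constant that will be fixed below.

\begin{lemma}\label{square}
Assume (A1). Let $(z,p)$ be an extremal of sufficiently small size starting at $z^0$, and put $u=-G^Tp$. Then every pair $(\hat z,\hat u)$ that is admissible from any $\hat z^0\in L^2$ satisfies
\begin{equation}\label{sq}
J(\hat z,\hat u)\ge J(z,u)+\ip{p(\cdot,0)}{\hat z^0-z^0}
+\iint\tfrac\theta4|\hat z-z|^2+\tfrac12|\hat u-u|^2\,dx\,dt .
\end{equation}
In particular $(z,u)$ is the only optimal pair from $z^0$.
\end{lemma}

\begin{proof}
Write $h(\hat z|z)=h(\hat z)-h(z)-h_z(z)(\hat z-z)$. Since $|f(\hat z)|+|g(x,\hat z)|\le C(|\hat z|+|\hat z|^2)$, a cutoff in time lets us take $\psi=p$ in (\ref{weak}) for both pairs. Subtracting the two identities and using the equation for $p$ gives
\[
0=\ip{p(\cdot,0)}{\hat z^0-z^0}+\iint p_x\cdot f(\hat z|z)+p\cdot g(\hat z|z)-l_z\cdot(\hat z-z)-u\cdot(\hat u-u)\,dx\,dt .
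\]
Therefore
\[
J(\hat z,\hat u)-J(z,u)=\ip{p(\cdot,0)}{\hat z^0-z^0}
+\iint l(\hat z|z)+p_x\cdot f(\hat z|z)+p\cdot g(\hat z|z)+\tfrac12|\hat u-u|^2\,dx\,dt .
\]
The first term of the integrand is at least $\frac\theta2|\hat z-z|^2$. The next two are bounded in absolute value by $C\delta|\hat z-z|^2$.
\end{proof}

Next consider the LQR. It is detectable because $Q\ge\theta I$. By (A3) and \cite[Theorem 6.2.7]{CZ95} there is a bounded operator $P=P^*\ge0$ on $H$, mapping $X^1$ into itself, such that
\begin{equation}\label{ric}
F^*P+PF_c+\Pi Q=0\quad\mbox{on }X^1,\qquad F_c=F-GG^TP,
\end{equation}
and $e^{tF_c}$ is exponentially stable. If $P$ is bounded on $X^s$, then (\ref{ric}) and the invertibility of $A$ show that it is bounded on $X^{s+1}$. So $P$ is bounded on $X^s$ for every integer $s\ge0$, and $X^s$ is the domain of both $F_c^s$ and $(F_c^*)^s$. We can therefore fix $\gamma\in(0,1)$ so that $e^{tF_c}$ and $e^{tF_c^*}$ are $O(e^{-2\gamma t})$ on each $X^s$.

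Al'brekht's series is $\sum_{k\ge2}\pi^{[k]}$, where $^{[k]}$ marks a homogeneous term of degree $k$ and $\pi^{[2]}(z)=\frac12\ip{z}{Pz}$. For $k\ge3$ the terms of degree $k$ in (\ref{HJB}) give $\ip{\nabla\pi^{[k]}(z)}{F_cz}=-R^{[k]}(z)$, where
\[
R^{[k]}=\int_\T l^{[k]}dx+\sum_{j=2}^{k-1}\ip{\nabla\pi^{[j]}}{g^{[k+1-j]}-(f^{[k+1-j]})_x}
-\frac12\sum_{j=3}^{k-1}\ip{G^T\nabla\pi^{[j]}}{G^T\nabla\pi^{[k+2-j]}} .
\]
Integrating along the linear closed loop shows that the only continuous polynomial solution on $X^\infty=\bigcap_sX^s$ is
\begin{equation}\label{rec}
\pi^{[k]}(z)=\int_0^\infty R^{[k]}(e^{tF_c}z)\,dt .
\end{equation}
If the earlier gradients map $X^\infty$ continuously into itself, then so does $\nabla R^{[k]}$, because Hessians are symmetric. By (\ref{rec}) so does $\nabla\pi^{[k]}$. Hence for every $n$ the recursion can be continued indefinitely on $C^\infty$ states. Its terms are Fredholm forms with distributional kernels, as in \cite{Kr20}. But the number of derivatives that this argument needs to bound $\pi^{[k]}$ grows with $k$.

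\section{Controlled Systems with Two Wave Speeds}

We call the problem \emph{analytic} if $f,g,G,l$ are real analytic in $(x,z)$ near $\T\times\{0\}$.

\begin{theorem}\label{main}
Let $n=2$ and assume (A1)--(A3). There is a ball $B$ about the origin of $X^2$ with the following properties.
\begin{itemize}
\item[(a)] From each $z^0\in B$ there is exactly one optimal pair. Its state is $C^1$ and satisfies $\|z(\cdot,t)\|_2\le Ce^{-\gamma t}\|z^0\|_2$.
\item[(b)] The maps $\pi:B\to\R$ and $\nabla\pi:B\to X^2$ are $C^\infty$ and satisfy (\ref{HJB}). The Taylor series of $\pi$ is Al'brekht's series. For $z^0$ in a smaller ball the optimal control is $u(\cdot,t)=\kappa(z(\cdot,t))$ for all $t\ge0$.
\item[(c)] If the problem is analytic, then $\|\nabla\pi^{[k]}(z)\|_2\le M^k\|z\|_2^{k-1}$ for some $M$ and all $k$. The series of $\pi$ and $\kappa$ converge to them uniformly on a ball of $X^2$.
\end{itemize}
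\end{theorem}

\begin{proof}
\emph{Characteristic coordinates.} For small $z$ let $\lambda_i(z)$ be the eigenvalues of $f'(z)$, with $\lambda_i(0)=c_i$. Let $r_i(z)$ and $\ell_i(z)$ be dual bases of right and left eigenvectors, chosen as regular as $f$. Throughout, $\{i,j\}=\{1,2\}$.

We introduce independent variables $(y,\tau)\in\T\times[0,\infty)$ and the constant vector fields $D_i=\partial_\tau+c_i\partial_y$. We look for a map
\[
(x,t)=\Phi(y,\tau)=(y+\xi,\ \tau+\eta),
\]
a state $Z(y,\tau)$, a costate $\Psi(y,\tau)$ and a vector $m\in V$ such that
\begin{align}
D_i(\xi-c_i\eta)-(\lambda_i(Z)-c_i)(1+D_i\eta)&=0,\label{e1}\\
\ell_i(Z)\cdot\left[D_iZ-(1+D_i\eta)\left(g-GG^T\Psi+e^{-\tau}m\right)\right]&=0,\label{e2}\\
r_i(Z)\cdot\left[D_i\Psi+(1+D_i\eta)\left(g_z^T\Psi+l_z\right)\right]&=0,\label{e3}
\end{align}
with $\xi=\eta=0$ and $Z=z^0$ at $\tau=0$. The coefficients are evaluated at $(y+\xi,Z)$. Equation (\ref{e1}) says that $D_ix=\lambda_iD_it$, so that
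\[
D_i=(1+D_i\eta)(\partial_t+\lambda_i\partial_x).
\]
Thus (\ref{e2}) and (\ref{e3}) are the characteristic components of (\ref{ham}), with an artificial source $e^{-\tau}m$ in the state equation. This source will turn out to vanish.

\emph{Function spaces.} For $\alpha\in\{0,\gamma\}$ let $C_\alpha$ be the space of continuous $h:[0,\infty)\to H^1(\T)$ with $\sup_\tau e^{\alpha\tau}\|h(\tau)\|_1<\infty$. Define Banach spaces, with the obvious norms, by
\[
Y_i^\alpha=\{h:\ h,\ D_jh\in C_\alpha\},\qquad
E^\alpha=\{W:\ W,\ D_1W,\ D_2W,\ D_1D_2W\in C_\alpha\}.
\]
Since $D_1$ and $D_2$ are independent, an element of $E^\alpha$ is continuous in $\tau$ with values in $H^2$ and is $C^1$ in $\tau$ with values in $H^1$. In particular it is a $C^1$ function of $(y,\tau)$. Since $H^1(\T)$ is an algebra, the definitions and the product rule give the bounded inclusions
\begin{equation}\label{alg}
E^\alpha\subset Y_i^\alpha,\qquad D_iE^\alpha\subset Y_i^\alpha,\qquad
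E^0E^\alpha\subset E^\alpha,\qquad Y_i^0Y_i^\alpha\subset Y_i^\alpha .
\end{equation}
For a smooth function $a$,
\[
D_1D_2\,a(W)=a'(W)D_1D_2W+a''(W)[D_1W,D_2W],
\]
and similarly when $a$ also depends on $y$. So composition with $a$ is bounded on a small ball of $E^0$. By Taylor's formula and (\ref{alg}) it is a $C^\infty$ map of that ball into $E^0$. If $a$ is analytic, its power series converges in the Banach algebra $E^0$ and the map is analytic.

Integration along one family gains the derivative that $Y_i^\gamma$ lacks. Indeed, if $h\in Y_i^\gamma$ and $b\in\{0,1\}$, the solution of $(D_i+b)W=h$, $W(\cdot,0)=0$, satisfies
\begin{align*}
W&=\int_0^\tau e^{-bs}h(y-c_is,\tau-s)\,ds,\\
D_jW&=e^{-b\tau}h(y-c_i\tau,0)+\int_0^\tau e^{-bs}(D_jh)(y-c_is,\tau-s)\,ds,
\end{align*}
and $D_iD_jW=D_jh-bD_jW$. Hence
\begin{equation}\label{tr}
h\mapsto W\ \mbox{ is bounded from $Y_i^\gamma$ to $E^0$ if $b=0$, and to $E^\gamma$ if $b=1$.}
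\end{equation}

As unknowns we take $h_i=D_i(\xi-c_i\eta)\in Y_i^\gamma$, the functions $Z,\Psi\in(E^\gamma)^2$ with $Z(\cdot,0)\in X^2$, and $m\in V$. By (\ref{tr}) the $h_i$ determine $\xi,\eta\in E^0$ linearly and boundedly. Let $\mathcal F$ send the unknowns to the left sides of (\ref{e1})--(\ref{e3}) together with $Z(\cdot,0)$.

Each of $\lambda_i(Z)-c_i$, $g-GG^T\Psi$ and $g_z^T\Psi+l_z$ is a smooth matrix function of $(y+\xi,Z)$ applied to $(Z,\Psi)$, so it lies in $E^\gamma$. By (\ref{alg}), $\mathcal F$ is a $C^\infty$ map from a neighborhood of zero into $(Y_1^\gamma)^3\times(Y_2^\gamma)^3\times X^2$. It is analytic if the problem is, and $\mathcal F(0)=0$.

\emph{The linearization.} We claim that $\mathcal F'(0)$ is an isomorphism. The linearization of (\ref{e1}) is $h_i-\lambda_i'(0)Z$. The $h_i$ appear in no other linearized equation, so they can be found last. The remaining equations prescribe $Z(\cdot,0)\in X^2$ and the elements
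\[
\ell_i(0)\cdot\left[Z_\tau-FZ+GG^T\Psi-e^{-\tau}m\right],\qquad
r_i(0)\cdot\left[\Psi_\tau+F^\dagger\Psi+QZ\right]
\]
of $Y_i^\gamma$. The principal parts of these expressions are $D_i(\ell_i(0)\cdot Z)$ and $D_i(r_i(0)\cdot\Psi)$. From each of these four components we subtract the solution given by (\ref{tr}) with $b=1$ and the prescribed right side. This leaves
\begin{equation}\label{lin}
Z_\tau=FZ-GG^T\Psi+e^{-\tau}m+k_1,\qquad -\Psi_\tau=F^\dagger\Psi+QZ+k_2,
\end{equation}
where now $k_1,k_2\in(E^\gamma)^2$.

The component $Z_V=(I-\Pi)Z$ starts at zero and has derivative $e^{-\tau}m+(I-\Pi)k_1$. It decays if and only if $m=-\int_0^\infty(I-\Pi)k_1\,d\tau$, and then it is $O(e^{-\gamma\tau})$. This determines $m$ and $Z_V$. Put
\[
\tilde k_1=\Pi k_1+FZ_V,\qquad \tilde k_2=\Pi(k_2+QZ_V),\qquad \rho=\Pi\Psi-P\Pi Z .
\]
By (\ref{ric}) the components of (\ref{lin}) in $H$ become
\[
-\rho_\tau=F_c^*\rho+P\tilde k_1+\tilde k_2,\qquad
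(\Pi Z)_\tau=F_c\Pi Z-GG^T\rho+\tilde k_1 .
\]
We integrate the first equation backward from infinity and the second forward from zero. Then we integrate the equation for $(I-\Pi)\Psi$ backward from infinity. This gives the unique decaying solution of (\ref{lin}). It is $O(e^{-\gamma\tau})$ in $H^2$, and its $\tau$ derivative is $O(e^{-\gamma\tau})$ in $H^1$.

By (\ref{lin}) the functions $D_i(\ell_i(0)\cdot Z)$ and $D_i(r_i(0)\cdot\Psi)$ have this same regularity. Applying $D_j$ to them shows that $Z,\Psi\in(E^\gamma)^2$, which proves the claim.

By the inverse function theorem, (\ref{e1})--(\ref{e3}) has a solution of norm $O(\|z^0\|_2)$ for all $z^0$ in a small ball $B$. It depends smoothly on $z^0$, and analytically if the problem is analytic. The linear part of $\Pi\Psi(\cdot,0)$ is $Pz^0$.

\emph{Return to the original variables.} Extend $\xi,\eta$ periodically in $y$ and by zero to $\tau<0$. Then $\Phi$ differs from the identity by a map with small Lipschitz constant, so it is a homeomorphism of the plane. It fixes the lower half plane, so it induces a $C^1$ diffeomorphism of $\T\times[0,\infty)$.

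Put $z=Z\circ\Phi^{-1}$ and $p=\Psi\circ\Phi^{-1}$. Since $t-\tau$ is bounded, these functions and their first derivatives are $O(\|z^0\|_2e^{-\gamma t})$. They solve (\ref{ham}) with the extra source $e^{-\tau}m$. Multiply the state equation by $m$ and integrate over space and time. Since $m\in V$ and $z^0\in H$, we get $0=|m|^2\iint e^{-\tau}dx\,dt$. So $m=0$, and Lemma \ref{square} shows that $(z,-G^Tp)$ is the unique optimal pair.

A level set of $t$ is a $C^1$ graph $\tau=\vartheta(y)$ with small slope and $|\vartheta-t|\le1$. For $W\in E^\alpha$,
\[
D_iW(y,\vartheta(y))=D_iW\big(y-c_j(\vartheta(y)-t),t\big)
+\int_t^{\vartheta(y)}D_1D_2W\big(y-c_j(\vartheta(y)-s),s\big)\,ds .
\]
The map $y\mapsto y-c_j\vartheta(y)$ has derivative close to one, so the $H^1$ norm of this function is at most $Ce^{-\alpha t}\|W\|_{E^\alpha}$. By the chain rule, $z_x$ is a combination of $D_1Z$ and $D_2Z$ whose coefficients are smooth functions of the $D_i\xi$ and $D_i\eta$. Along the graph $dx/dy$ is also close to one. Hence $\|z_x(\cdot,t)\|_1\le Ce^{-\gamma t}\|z^0\|_2$, which proves (a).

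\emph{The optimal cost and feedback.} Changing variables in (\ref{cost}) gives
\begin{equation}\label{pi}
\pi(z^0)=\iint\left(l(y+\xi,Z)+\tfrac12|G(y+\xi)^T\Psi|^2\right)\det\Phi'\ dy\,d\tau .
\end{equation}
This formula does not contain $\Phi^{-1}$, so it is a smooth, or analytic, function of $z^0$. By (\ref{sq}), $p(\cdot,0)=\Psi(\cdot,0)$ is a subgradient of $\pi$ at $z^0$. Hence $\nabla\pi(z^0)=\Pi\Psi(\cdot,0)$, which is smooth, or analytic, with values in $X^2$.

Lemma \ref{square} also applies to the time translates of $(z,p)$. So $\Pi p(t)=\nabla\pi(z(t))$ whenever $z(t)\in B$, and with (a) this gives the feedback law. The lemma also gives
\[
\ip{p(0)}{z(t)-z^0}\le\pi(z(t))-\pi(z^0)\le\ip{p(t)}{z(t)-z^0},
\]
where the middle term is minus the cost accrued on $[0,t]$. Dividing by $t$ and letting $t\to0$ yields (\ref{HJB}) at $z^0$.

The Taylor terms of $\pi$ therefore begin with $\frac12\ip{z}{Pz}$ and satisfy the recursion of Section 2. By (\ref{rec}) they agree with the $\pi^{[k]}$ on the dense subspace $X^\infty$. This proves (b). Part (c) restates the analyticity of $\pi$ and $\nabla\pi$.
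\end{proof}

In practice one uses the feedback of degree $d$,
\[
\kappa_d=-G^T\left(\nabla\pi^{[2]}+\dots+\nabla\pi^{[d+1]}\right).
\]
Its closed loop stability is not automatic. The optimal cost controls only the $L^2$ norm, which does not prevent shocks. We use its gradient to build a stronger Lyapunov function.

\begin{theorem}\label{poly}
Let $n=2$ and assume (A1)--(A3). For each $d\ge1$ there are $r,C,\gamma'>0$ with the following property. If $z^0\in X^2$ and $\|z^0\|_2<r$, then (\ref{dyn}) with $u=\kappa_d(z)$ has a unique solution in $C([0,\infty);X^2)\cap C^1([0,\infty);H)$, and
\[
\|z(\cdot,t)\|_2\le Ce^{-\gamma't}\|z^0\|_2,\qquad
0\le J(z,u)-\pi(z^0)\le\left(C\|z^0\|_2\right)^{2d+2}.
\]
If the problem is analytic, then $r,C,\gamma'$ can be chosen independent of $d$.
\end{theorem}

\begin{proof}
The Hessian $S(z)=(\nabla\pi)'(z)$ is bounded on $X^2$ and symmetric in $L^2$. By duality and interpolation it is bounded on $H$, and as an operator on $H$ it depends continuously on $z\in B$. The same holds for the Taylor polynomials of $\pi$. So $\kappa_d$ maps a ball of $X^2$ boundedly into $H^2$ and is Lipschitz there in the $L^2$ norm.

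In Riemann invariants the system with $u=\kappa_d(\Pi z)$ is diagonal, and its source has these same two properties. For such a system Kato's theorem \cite[Theorem 6]{Ka75b} gives a unique local solution, continuous in $H^2$ and $C^1$ in $L^2$. The solution stays in $H$ and continues as long as it is small in $H^2$. It remains to prove the estimates.

Put $p=\nabla\pi(z)$ and $\Delta=\kappa_d(z)-\kappa(z)$. Then $\|\Delta\|_2\le(C\|z\|_2)^{d+1}$, with $C$ independent of $d$ in the analytic case. Differentiating (\ref{HJB}) with respect to $z$ gives
\[
S(z)\left(-f(z)_x+g+G\kappa(z)\right)=-\Pi\left(f'(z)^Tp_x+g_z^Tp+l_z\right).
\]
Since $p_t=S(z)z_t$, the pair $(z,p)$ solves (\ref{ham}) up to a term that is constant in $x$ and the errors $G\Delta$ and $S(z)G\Delta$. These errors are $O(\|z\|_2^2)$ in $H^2$, and so is $p-Pz$. Differentiating twice in $x$ we find
\begin{align*}
(z_{xx})_t+(f'(z)z_{xx})_x&=g_z(x,0)z_{xx}-GG^Tp_{xx}+\rho_1,\\
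-(p_{xx})_t-f'(z)^T(p_{xx})_x&=g_z(x,0)^Tp_{xx}+Qz_{xx}+\rho_2,
\end{align*}
with $\|\rho_1\|_0+\|\rho_2\|_0\le C(\|z\|_1+\|z\|_2^2)$. The two transport operators are adjoint to each other and have Lipschitz coefficients. Friedrichs' mollifier lemma therefore justifies the product rule, and the transport terms cancel:
\[
\frac{d}{dt}\ip{z_{xx}}{p_{xx}}\le-\theta\|z_{xx}\|_0^2+C\|z\|_1\|z\|_2+C\|z\|_2^3 .
\]
By (\ref{ric}) we also have $\frac d{dt}\ip z{Pz}\le-\theta\|z\|_0^2+C\|z\|_2^3$. Now use $\|z\|_1^2\le C\|z\|_0\|z\|_2$. For a large constant $K$ and small $\|z\|_2$, the function
\[
L(z)=\ip{z_{xx}}{(\nabla\pi(z))_{xx}}+K\ip z{Pz}
\]
satisfies $dL/dt\le-c\|z\|_2^2$ with $c>0$.

The quadratic part $L^{[2]}$ satisfies the same inequality along the linear closed loop. That loop is a stable group on $X^2$, so
\[
L^{[2]}(z)\ge c\int_0^\infty\|e^{tF_c}z\|_2^2\,dt\ge c'\|z\|_2^2 .
\]
Hence $L$ is comparable to $\|z\|_2^2$ near zero, and global existence and exponential decay follow.

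Finally (\ref{HJB}) gives
\[
\frac{d}{dt}\pi(z)+\int_\T l+\tfrac12|u|^2\,dx=\tfrac12\|\Delta\|_0^2 .
\]
So $J-\pi(z^0)=\frac12\int_0^\infty\|\Delta\|_0^2\,dt$, which gives the last estimate. The constants depend on $d$ only through the bound on $\Delta$.
\end{proof}

\section{Boundary Control}

We now consider two conservation laws on $[0,1]$. The flux of the first conserved quantity is held fixed at one end and controlled at the other:
\begin{equation}\label{bd}
z_t+f(z)_x=0,\qquad f_1(z(0,t))=0,\qquad f_1(z(1,t))=u(t).
\end{equation}
The criterion is
\[
J=\int_0^\infty\!\!\int_0^1l(z)\,dx\,dt+\frac12\int_0^\infty u^2\,dt .
\]
This describes a string with a moving end, or a horizontal frictionless channel with a controlled discharge. We assume (A1) and the following.

\begin{itemize}
\item[(B)] The functions $f$ and $l$ are analytic near $0$. The eigenvalues of $A$ satisfy $c_2<0<c_1$, the entry $A_{12}$ is not zero, and $QA$ is symmetric.
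\end{itemize}

The last condition holds when $l$ agrees to second order with an entropy, such as the physical energy. Admissibility is defined as before, except that $\psi_2=0$ at both ends and the control term in (\ref{weak}) is $-\int_0^\infty u\,\psi_1(1,t)\,dt$.

Since $A_{12}\ne0$ we can scale the $r_i(0)$ to have first component one. Since $QA$ is symmetric, $r_1(0)\cdot Qr_2(0)=0$. Put
\[
Q_i=r_i(0)\cdot Qr_i(0),\qquad K=\frac{Q_1}{c_1^2}+\frac{Q_2}{c_2^2},\qquad T=\frac1{c_1}+\frac1{|c_2|}.
\]
Let $\beta\in(0,1)$ solve $\beta^2+K\beta=K$. In this section we fix $\gamma>0$ with $(1-\beta)e^{\gamma T}<1$.

\begin{theorem}\label{bdry}
Assume (A1) and (B). There are analytic functionals $\hat\pi$ and
\[
\kappa(z)=\beta c_1\,\ell_1(0)\cdot z(1)+O(\|z\|_{W^{1,\infty}}^2)
\]
on a ball about the origin of $W^{1,\infty}(0,1;\R^2)$ with the following property. Suppose that $z^0$ is sufficiently small in $W^{1,\infty}$ and
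\begin{equation}\label{comp}
f_1(z^0(0))=0,\qquad f_1(z^0(1))=\kappa(z^0).
\end{equation}
Then there is exactly one optimal pair from $z^0$, and its cost is $\hat\pi(z^0)$. Its state is Lipschitz and decays like $e^{-\gamma t}$ in $W^{1,\infty}$, and $u(t)=\kappa(z(\cdot,t))$ for all $t\ge0$.
\end{theorem}

The conditions (\ref{comp}) define an analytic submanifold of codimension two. They are necessary for the closed loop to have a solution that is continuous at the corners. We make no claim about the optimal cost at other states.

\begin{proof}
An extremal now solves (\ref{ham}) with $g=0$ and $G=0$, together with
\begin{equation}\label{bc}
f_1(z)=p_2=0\ \mbox{ at }x=0,\qquad f_1(z)-p_1=p_2=0\ \mbox{ at }x=1 .
\end{equation}
Lemma \ref{square} holds with $u=p_1(1,t)$ and the same proof, the control terms being integrated over $t$ only.

\emph{Function spaces.} We solve (\ref{e1})--(\ref{e3}), with $g$, $G$ and $m$ equal to zero, on the half strip $0\le y\le1$, $\tau\ge0$. We require $\xi=0$ on its two sides. In the definitions of $Y_i^\alpha$ and $E^\alpha$ we replace $C_\alpha$ by the space of $h$ with $e^{\alpha\tau}h\in L^\infty$. Then (\ref{alg}) still holds, and the elements of $E^\alpha$ are Lipschitz.

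The following remark replaces (\ref{tr}). The integral of $h\in Y_i^\gamma$ over a segment parallel to $D_i$ is a Lipschitz function of the end points, with constant $O(e^{-\gamma\tau})$. To see this, project one segment onto a nearby one along $D_j$. On the matched parts use the bound on $D_jh$, and on the short unmatched parts use the bound on $h$.

The condition $\xi=0$ says that the two functions $(\xi-c_i\eta)/c_i$ agree on the sides. So each is the integral of $h_1/c_1$ and $h_2/c_2$, alternately, along a reflected characteristic from the initial line. The contributions of successive segments decay geometrically. Hence the $h_i\in Y_i^\gamma$ again determine $\xi,\eta\in E^0$ boundedly.

To allow for the corners we add scalar unknowns $m_0,m_1$ and prescribe
\begin{equation}\label{ic}
Z(y,0)-m_0(1-y)r_1(0)-m_1\,y\,r_2(0)=z^0(y).
\end{equation}
Let $\mathcal F$ consist of the left sides of (\ref{e1})--(\ref{e3}), (\ref{bc}) and (\ref{ic}). The four boundary terms lie in the space $\mathcal L$ of functions $k(\tau)$ with $e^{\gamma\tau}k\in W^{1,\infty}(0,\infty)$. As before $\mathcal F$ is analytic near zero.

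\emph{The linearization.} The $h_i$ are again found last. Put $v_i=|c_i|\,\ell_i(0)\cdot Z$ and $q_i=r_i(0)\cdot\Psi$. Write $\simeq$ for equality up to terms determined by the prescribed right sides of the differential equations and boundary conditions. The linear problem is (\ref{ic}) together with
\begin{gather*}
D_iv_i\simeq0,\qquad D_iq_i\simeq-Q_iv_i/|c_i|,\\
v_1\simeq v_2,\quad q_1\simeq q_2\ \mbox{ at }y=0,\qquad v_1-v_2\simeq q_1\simeq q_2\ \mbox{ at }y=1 .
\end{gather*}
Let $a(\tau)=v_1(1,\tau)$ and $b(\tau)=q_1(1,\tau)$. The characteristic that leaves $y=1$ at time $\tau$ is reflected at $y=0$ and returns at time $\tau+T$. Integrating along it gives
\[
a(\tau+T)\simeq a(\tau)-b(\tau),\qquad b(\tau)\simeq b(\tau+T)+Ka(\tau+T).
\]
By the remark above the omitted terms lie in $\mathcal L$. Since $(\beta+K)(1-\beta)=\beta$, the substitution $\rho=b-\beta a$ turns these equations into
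\[
\rho(\tau)\simeq(1-\beta)\rho(\tau+T),\qquad a(\tau+T)\simeq(1-\beta)a(\tau)-\rho(\tau).
\]
The first has a unique bounded solution, given by a geometric series, and it lies in $\mathcal L$. Continuity at the corners requires
\[
v_1(0,0)\simeq v_2(0,0),\qquad v_2(1,0)\simeq(1-\beta)v_1(1,0)-\rho(0).
\]
Among these four corner values $m_0$ enters only $v_1(0,0)$ and $m_1$ only $v_2(1,0)$, so both are determined.

The initial data now give $a$ on $[0,T]$. The second difference equation extends it to an element of $\mathcal L$, which is continuous by the corner conditions and decays by the choice of $\gamma$. We recover the $v_i$ by integrating forward along characteristics. We recover the $q_i$ by integrating backward from the next arrival at $y=1$. These functions are Lipschitz with the required decay, and $D_iv_i,D_iq_i\in Y_i^\gamma$, so they lie in $E^\gamma$. Thus $\mathcal F'(0)$ is an isomorphism.

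The same formulas give a second estimate. For any decaying Lipschitz solution of the linear problem, the quantity
\[
N=|m_0|+|m_1|+\sup e^{\gamma\tau}(|v|+|q|)
\]
is at most a constant times the weighted supremum norm of the data.

\emph{The nonlinear problem.} The inverse function theorem gives a small solution that is analytic in $z^0$. Extend $\xi$ oddly and $\eta$ evenly across the sides. The argument of Section 3 then shows that $\Phi$ is a bi-Lipschitz map of the half strip onto itself. So $(z,p)=(Z,\Psi)\circ\Phi^{-1}$ is a small extremal starting at $Z(\cdot,0)$.

Let $\hat\pi(z^0)$ be its cost. This is (\ref{pi}) with $G=0$, plus $\frac12\int_0^\infty\Psi_1^2(1+\eta_\tau)\,d\tau$ evaluated at $y=1$. Let $\kappa(z^0)=\Psi_1(1,0)$. Both functionals are analytic, and the linear part of $\kappa$ is $\beta a(0)$, as stated. At the corners, (\ref{bc}) and (\ref{ic}) give
\[
f_1\big(z^0(0)+m_0r_1(0)\big)=0,\qquad f_1\big(z^0(1)+m_1r_2(0)\big)=\kappa(z^0).
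\]
Since $f_1'(0)r_i(0)=c_i\ne0$, condition (\ref{comp}) holds if and only if $m_0=m_1=0$. In that case the extremal starts at $z^0$, and it is the unique optimum by Lemma \ref{square}.

It remains to show that (\ref{comp}) persists in time. Time translates of a small extremal are small extremals. So it suffices to show that the initial state of any extremal $(\hat z,\hat p)$ of small size $\delta$ satisfies (\ref{comp}).

Construct $(z,p,m_0,m_1)$ as above from $z^0=\hat z(\cdot,0)$. In its characteristic coordinates put
\[
v_i=|c_i|\,\ell_i(z)\cdot(z-\hat z),\qquad q_i=r_i(z)\cdot(p-\hat p).
\]
Subtracting the two state equations gives
\[
(z-\hat z)_t+f'(z)(z-\hat z)_x=(f'(\hat z)-f'(z))\hat z_x=O(\delta|z-\hat z|),
\]
and the costate equations are handled in the same way. All first derivatives of $z,\hat z,p,\hat p,\eta$ are $O(\delta)$. Hence $(v,q,m_0,m_1)$ solves the linear problem with data of weighted supremum norm $O(\delta N)$. The second estimate gives $N\le C\delta N$, so $m_0=m_1=0$.
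\end{proof}

\section{Controlled Systems with Three or More Wave Speeds}

We return to the circle and take $n\ge3$ and
\begin{equation}\label{three}
g=0,\qquad G=I,\qquad A=\mathrm{diag}(c_1,\dots,c_n),\qquad l=\tfrac12\sum_jq_j^2z_j^2,
\end{equation}
with constants $q_j>0$. Then (A3) holds, $V=\{0\}$ and $P=\mathrm{diag}(q_j)$. The closed loop poles are $-q_j-ic_j\omega$ with $\omega\in\mathbb Z$.

The vector $\nu=(c_2-c_3,\ c_3-c_1,\ c_1-c_2)$ satisfies $\sum\nu_j=\sum c_j\nu_j=0$. So three waves of different families resonate when their frequencies are proportional to $\nu$. With all derivatives taken with respect to $z$ at $z=0$, put
\[
\Gamma=q_1\nu_1\,\partial_2\partial_3f_1+q_2\nu_2\,\partial_3\partial_1f_2+q_3\nu_3\,\partial_1\partial_2f_3,
\qquad
\Theta=\sum_{j=1}^3\nu_j\,\partial_1\partial_jf_j .
\]
Here $\Gamma$ measures the effect of the resonance on the cost, and $\Theta$ measures how fast a change in the mean of $z_1$ detunes it.

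\begin{theorem}\label{div}
Assume $n\ge3$, (A1), (A2), (\ref{three}) and $\Gamma\Theta\ne0$. For every $s\ge0$ and every $k>3s+2$, the term $\pi^{[k]}$ is unbounded on the smooth elements of the unit ball of $H^s$. Moreover, for all $z$ in a dense $G_\delta$ subset of $C^\infty(\T;\R^n)$, the series $\sum_k\pi^{[k]}(\varepsilon z)$ diverges for every $\varepsilon\ne0$.
\end{theorem}

In particular parts (b) and (c) of Theorem \ref{main} fail for these systems, even if $H^2$ is replaced by a higher Sobolev space.

\begin{proof}
In this proof $\pi$ denotes the formal series, extended multilinearly to complex states. By (\ref{rec}) it is invariant under translations in $x$, so its gradient at a constant state is constant. On constant states (\ref{HJB}) then reduces to $|\nabla\pi|^2=z\cdot Qz$, whose series solution is exactly $\frac12z\cdot Pz$.

Write $z=\bar z+w$, with $\bar z$ constant and $w$ of mean zero, and group the terms by their degree in $w$:
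\[
\pi=\tfrac12\bar z\cdot P\bar z+\pi_2(\bar z,w)+\pi_3(\bar z,w)+\cdots .
\]
Translation invariance excludes terms linear in $w$. Let $e_j$ be the coordinate vectors. Set $\bar z=\varepsilon e_1$ and $A(\varepsilon)=f'(\varepsilon e_1)$. The map $w\mapsto\nabla_w\pi_2$ is a Fourier multiplier, and we call its symbol $P_\omega(\varepsilon)$. The terms of (\ref{HJB}) quadratic in $w$ give
\begin{equation}\label{P2}
q_1\varepsilon\,\partial_\varepsilon P_\omega+P_\omega^2+i\omega\left(P_\omega A(\varepsilon)-A(\varepsilon)^TP_\omega\right)=Q,\qquad P_\omega(0)=P .
\end{equation}
Take $w=\sum_{j=1}^3v_je^{i\omega_jx}$ with nonzero integers $\omega_j$ that sum to zero. Let $C(\varepsilon)[v_1,v_2,v_3]$ be the trilinear part of $\pi_3$, and put $B_j=i\omega_jA(\varepsilon)+P_{\omega_j}(\varepsilon)$. The terms of (\ref{HJB}) cubic in $w$ give
\begin{multline}\label{P3}
q_1\varepsilon\,\partial_\varepsilon C[v_1,v_2,v_3]+C[B_1v_1,v_2,v_3]+C[v_1,B_2v_2,v_3]+C[v_1,v_2,B_3v_3]\\
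=\sum_{\rm cyclic}i\omega_1\,(P_{\omega_1}v_1)\cdot f''(\varepsilon e_1)[v_2,v_3].
\end{multline}
Both (\ref{P2}) and (\ref{P3}) are identities of formal power series in $\varepsilon$.

By Dirichlet's approximation theorem there is a sequence $N\to\infty$ with integers $\omega_j=N\nu_j+o(1)$ that sum to zero. Along it $\sum c_j\omega_j\to0$. Substitute $\varepsilon=\mu/N$ and expand
\[
P_{\omega_j}=\sum_kP_j^{(k)}\mu^k,\qquad C=N\sum_kC^{(k)}\mu^k .
\]
With $A_1=\partial_1f'(0)$ we have, coefficient by coefficient,
\[
\omega_jA(\mu/N)=\omega_jA+\mu\nu_jA_1+o(1).
\]

We first show by induction that $P_j^{(k)}\to0$ for each $k\ge1$. By (\ref{P2}),
\begin{multline*}
\big(kq_1+q_a+q_b+i\omega_j(c_b-c_a)\big)(P_j^{(k)})_{ab}\\
=-\Big(i\nu_j\big(P_j^{(k-1)}A_1-A_1^TP_j^{(k-1)}\big)+\sum_{0<r<k}P_j^{(r)}P_j^{(k-r)}\Big)_{ab}+o(1).
\end{multline*}
For $k=1$ the right side is bounded, and its diagonal tends to zero because $P$ is diagonal. Off the diagonal the divisor tends to infinity. So $P_j^{(1)}\to0$. For $k\ge2$ the whole right side tends to zero by the induction hypothesis.

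Now take $v_j=e_{a_j}$ in (\ref{P3}). The divisor of the entry $C^{(k)}_{a_1a_2a_3}$ is
\[
kq_1+\sum_{j=1}^3\left(q_{a_j}+i\omega_jc_{a_j}\right).
\]
For $k=0$ the numerator is bounded, and for $(a_1,a_2,a_3)=(1,2,3)$ it tends to $i\Gamma$. For $k\ge1$, provided the earlier entries are bounded, the numerator is
\[
-i\left(\nu_1C^{(k-1)}[A_1v_1,v_2,v_3]+\nu_2C^{(k-1)}[v_1,A_1v_2,v_3]+\nu_3C^{(k-1)}[v_1,v_2,A_1v_3]\right)+o(1).
\]
By induction every entry is bounded as $N\to\infty$.

If $(a_1,a_2,a_3)$ differs from $(1,2,3)$ in exactly one place, its divisor tends to infinity and the entry tends to zero. So in the limit only the diagonal entries $(A_1)_{jj}=\partial_1\partial_jf_j$ contribute to the equation for $C^{(k)}_{123}$. Therefore
\[
\lim_{N\to\infty}C^{(k)}_{123}=\frac{i\Gamma\,(-i\Theta)^k}{\prod_{r=0}^k(rq_1+q_1+q_2+q_3)}\ne0 .
\]
The coefficient of $\varepsilon^k\zeta_1\zeta_2\zeta_3$ in $\pi^{[k+3]}\big(\varepsilon e_1+\sum_j\zeta_je_je^{i\omega_jx}\big)$ is $N^{k+1}C^{(k)}_{123}$. If $\pi^{[k+3]}$ were bounded on the unit ball of $H^s$, polarization would make this coefficient $O(N^{3s})$. That is impossible when $k+3>3s+2$, which proves the first assertion.

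For $M=1,2,\dots$ the set of $z\in C^\infty$ with $|\pi^{[k]}(z)|\le M^k$ for all $k$ is closed. Suppose it had an interior point $z_*$. Then it would contain $z_*+h$ for all smooth $h$ in some ball of some $H^s$. The $k$th finite difference of $\pi^{[k]}$ at $z_*$ with step $h/k$ equals $k!\,\pi^{[k]}(h/k)$. So every $\pi^{[k]}$ would be bounded on that ball, contrary to the first assertion.

By Baire's theorem the complement of the union of these sets is a dense $G_\delta$. On it $\sup_k|\pi^{[k]}(z)|^{1/k}=\infty$, which proves the second assertion.
\end{proof}

The condition $\Gamma\Theta\ne0$ holds for an open dense set of quadratic parts of $f$. It also occurs among symmetric hyperbolic systems. If $q=(1,2,1)$ and $f$ is the gradient of
\[
\tfrac12(z_1^2+2z_2^2+3z_3^2)+z_1z_2z_3+\tfrac16z_1^3,
\]
then $\Gamma=2$ and $\Theta=-1$.

\section{Example}

The hyperbolic counterpart of the rod in \cite{Kr20} is a periodic string with a quadratic stress,
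\[
\phi_{tt}=\left(\phi_x+\tfrac12\phi_x^2\right)_x+b(x)u,\qquad
J=\frac12\int_0^\infty\!\!\int_\T\phi_x^2+\phi_t^2+u^2\ dx\,dt .
\]
Here $z=(\phi_x,\phi_t)$, $f(z)=-(z_2,\ z_1+\frac12z_1^2)$ and $\mathcal O=\R^2$. Let $b$ be smooth and not identically zero. Then $V$ is spanned by $(1,0)$. The damping $u=-b\phi_t$ makes the energy of the linear string decay exponentially \cite{RT74}, so (A3) holds.

Theorems \ref{main} and \ref{poly} therefore apply, however small the support of $b$. From a small state the shock free trajectory is optimal among all weak solutions of finite cost, of any amplitude. If $b$ is analytic then Al'brekht's series converges.

For $b=1$ the LQR splits into Fourier modes. Its feedback is
\[
\hat u_\omega=-k_\omega\hat\phi_\omega-\sqrt{1+2k_\omega}\ \partial_t\hat\phi_\omega,\qquad
k_\omega=\sqrt{\omega^4+\omega^2}-\omega^2 .
\]
By (\ref{rec}) the cubic part of the optimal cost is
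\[
\pi^{[3]}=\frac12\int_0^\infty\!\!\int_\T u_x\,\phi_x^2\ dx\,dt,
\]
evaluated along the linear closed loop.

For $\omega\ne0$ the closed loop poles have real part $-\frac12\sqrt{1+2k_\omega}$, which lies between $-1/\sqrt2$ and $-1/2$. Their imaginary parts are $\pm\omega+o(1)$. So for a fixed number of waves that travel in one direction and whose frequencies sum to zero, the sum of the poles stays bounded. Unlike the rod, the string has no fast monomials of a given degree that could be discarded, and the convergence of its series cannot be seen from the size of the divisors.

Now let the string occupy $[0,1]$, clamped at $x=0$ and driven by the velocity of the end $x=1$. Then (B) holds with $K=4$ and $\beta=2\sqrt2-2$. By Theorem \ref{bdry} the optimal boundary condition for small compatible states is
\[
\phi_t(1,t)=-\frac1{\sqrt2}\,\phi_x(1,t)+\cdots,
\]
where the dots stand for a convergent series of terms of degree two and higher in $(\phi_x,\phi_t)$.

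\section{Conclusion}

For two strictly hyperbolic balance laws on a circle satisfying (A1)--(A3), Al'brekht's method works near the origin of $H^2$ as it does in finite dimensions. It computes the Taylor series of the true optimal cost and feedback, its truncations stabilize the plant without shocks, and the series converge when the problem is analytic. Convergent series also exist under boundary flux control, assuming (B), at small compatible Lipschitz states. With three wave speeds a resonance can be detuned by the state itself, and then the recursion does lose a derivative at every degree.

Several questions remain open. We have not treated boundary control from incompatible states, where the optimal control may launch a shock from the corner, nor wave equations in several space dimensions. Theorem \ref{div} also leaves open whether the series for three wave speeds converges at real analytic states.

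\end{document}
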